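\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lam}{\lambda}
\newcommand{\tmix}{\tau_{\rm mix}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\blue}{blue}
\DeclareMathOperator{\red}{red}

\title{Slow mixing of the Glauber dynamics with flips on the hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Geisler, Kang, Sarantis and Wdowinski asked whether the Glauber dynamics for the hard-core model on the hypercube $Q^d$ mixes in polynomial time once it is allowed to flip between the two sides of the bipartition. We show that it does not. Let $n=2^d$, with $d$ large and the fugacity $\lam$ bounded. The worst-case mixing time is superpolynomial for $\lam\ge(e+\epsilon)/d$, that is, down to the uniqueness threshold. It is $\exp(\Omega(n/d^2))$ for $\lam\ge C\log^2 d/d$, and if in addition $\lam\le d^{-1/2}$ it is $\exp(\Theta(\lam^2n))$, with or without flips. The lower bounds persist if the flips are replaced by arbitrary random automorphisms, or if the chain is confined to one phase, and they extend to the antiferromagnetic Ising model. The new bottlenecks are metastable interfaces between the two phases.
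\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Background}

The hard-core model and the antiferromagnetic Ising model are basic examples of spin systems in which local repulsion creates global order. We study them on the hypercube $Q^d$, which has vertex set $V=\{0,1\}^d$, order $n=2^d$ and bipartition $(\cE,\cO)$. Given a \emph{fugacity} $\lam>0$ and an \emph{inverse temperature} $\beta\in(0,\infty]$, put
\[
q:=e^{-\beta},\qquad p:=1-q,\qquad \alpha:=\lam p.
\]
The \emph{antiferromagnetic Ising model} is the probability measure on subsets $S\subseteq V$ with
\[
\mu(S)\propto\lam^{|S|}q^{|E(S)|},
\]
where $E(S)$ is the set of edges inside $S$. With the convention $0^0=1$, the case $\beta=\infty$ is the \emph{hard-core model}, for which $\alpha=\lam$.

When $\alpha$ is large enough, a typical sample lies mostly in $\cE$ or mostly in $\cO$. For the hard-core model, the study of this order goes back to Kahn \cite{Kahn} and Galvin and Kahn \cite{GK}. Hadas and Peled \cite{HP} recently proved it on $Q^d$ for $\lam\ge C\log d/d$, and Keevash \cite{Kee} located the transition on $\mathbb Z^d$ asymptotically at the tree uniqueness threshold.

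\subsubsection{Sampling algorithms}
A step of the \emph{Glauber dynamics} picks a uniformly random vertex and resamples it from $\mu$ given the other vertices. For the hard-core model on $Q^d$ with $\lam\le(e-\epsilon)/d$, it mixes in $O_\epsilon(n\log n)$ steps \cite{CFYZ}. In the ordered regime it is slow, because it must pass through a balanced set to get from one phase to the other. This even--odd bottleneck was established by Galvin and Tetali \cite{GT}, and in wider ranges in \cite{JMP,HP}. Geisler, Kang, Sarantis and Wdowinski \cite{GKSW} extended it to the Ising model, for bounded $\lam$ and $\alpha\ge Cd^{-1/2}\log^{3/2}d$ in the case of $Q^d$.

One may hope that nothing else obstructs mixing. Suggestions in this spirit are to start the chain in a ground state \cite{HPR,JKP} or to restrict its state space \cite{CGGPSV}. On random regular bipartite graphs and strong spectral expanders, samplers that bypass the even--odd bottleneck have now been shown to be efficient \cite{GS,KOT,NP}. For the hypercube, the authors of \cite{GKSW} proposed the \emph{Glauber dynamics with flips}: after each step, replace $S$ by $S+e_1$ with probability $1/2$. This move exchanges the two phases. They asked whether the resulting chain mixes in polynomial time for bounded $\lam$ \cite[Question 5.3]{GKSW}.

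We answer this question in the negative, throughout the non-uniqueness regime. The reason is that the hypercube carries metastable states in which the two phases coexist, and no symmetry can remove them. Metastability of hard-core dynamics on $Q^d$ was studied by den Hollander, Nardi and Taati \cite{HNT}, for the crossover between the two ground states on a fixed graph as the fugacities tend to infinity. Here $\lam$ is bounded and the graph grows.

\subsection{Main results}

Our lower bounds cover the following chains.

\begin{definition}\label{def:chains}
A \emph{symmetrized Glauber dynamics} makes a Glauber step and then applies an automorphism of $Q^d$, drawn independently from a fixed distribution. The \emph{restricted Glauber dynamics} lives on $\cS^+:=\{S:|S\cap\cE|\ge|S\cap\cO|\}$ and rejects the Glauber steps that leave $\cS^+$.
\end{definition}

The stationary distributions are $\mu$ and $\mu(\cdot\mid\cS^+)$, respectively. The ordinary Glauber dynamics and the Glauber dynamics with flips are both symmetrized Glauber dynamics. Our first result shows that all these chains need time $\exp(n/\mathrm{polylog}\,n)$.

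\begin{theorem}\label{thm:main}
Fix $\lam_0>0$. There are $C_0,c,d_0>0$ such that, whenever $d\ge d_0$, $\lam\le\lam_0$ and $\alpha\ge C_0\log^2d/d$, every chain $M$ of Definition \ref{def:chains} satisfies
\[
\log\tmix(M)\ge
\begin{cases}
c\,\lam\alpha\, n&\text{if }\alpha\le d^{-1/2},\\
c\,\lam\, n/d^{3/2}&\text{if }\alpha> d^{-1/2}.
\end{cases}
\]
In both cases $\log\tmix(M)\ge cn/d^2$.
\end{theorem}

Our second result reaches the uniqueness threshold, with a weaker bound. Define
\[
\Lambda_*(\lam):=\theta^2e^\theta,\qquad\text{where $\theta\ge1$ solves }(\theta-1)e^\theta=\lam .
\]
This is the value of $\alpha d$ at which the large-degree limit of the tree recursion loses the stability of its fixed point. Note that $\Lambda_*(\lam)\to e$ as $\lam\to0$.

\begin{theorem}\label{thm:threshold}
Fix $\lam_0,\epsilon>0$. There is $d_0$ such that, whenever $d\ge d_0$, $\lam\le\lam_0$ and $(1+\epsilon)\Lambda_*(\lam)\le\alpha d\le\log^3d$, every chain $M$ of Definition \ref{def:chains} satisfies
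\[
\log\tmix(M)\ge n^{1/(3\alpha^2d^2)}.
\]
\end{theorem}

The third result complements Theorem \ref{thm:main}.

\begin{theorem}\label{thm:upper}
Fix $\lam_0>0$. If $d$ is large and $1/d\le\lam\le\lam_0$, then every symmetrized Glauber dynamics $M$ satisfies $\tmix(M)\le n^4e^{\lam\alpha n}$.
\end{theorem}

Thus for $C_0\log^2d/d\le\alpha\le d^{-1/2}$ we have $\log\tmix=\Theta(\lam\alpha n)$ with or without flips. For larger $\alpha$ the two exponents differ by a factor $O(d^{3/2})$. For the hard-core model we obtain a complete answer to the question of \cite{GKSW}, up to the critical window.

\begin{corollary}\label{cor}
Fix $\lam_0,\epsilon>0$, let $d$ be large, and let $M$ be the Glauber dynamics with flips for the hard-core model on $Q^d$.
\begin{itemize}
\item[(a)] If $\lam\le(e-\epsilon)/d$, then $\tmix(M)=O_\epsilon(n\log n)$.
\item[(b)] If $(e+\epsilon)/d\le\lam\le\lam_0$, then $\tmix(M)\ge\exp\big(n^{1/(\log\log n)^5}\big)$.
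\item[(c)] If $\lam\in(0,\lam_0]$ is a constant, then $\tmix(M)\ge\exp\big(\Omega_\lam(n/\log^{3/2}n)\big)$.
\end{itemize}
\end{corollary}

Part (a) is the known bound of \cite{CFYZ}, since symmetrizing never increases the mixing time (Section \ref{sec:markov}). Part (b) follows from Theorem \ref{thm:threshold} if $\lam d\le C_0\log^2d$ and from Theorem \ref{thm:main} otherwise. Part (c) is a case of Theorem \ref{thm:main}.

The metastable states behind Theorem \ref{thm:main} are of two kinds. For $\alpha\le d^{-1/2}$, the half-cubes $\{v_1=0\}$ and $\{v_1=1\}$ carry opposite phases. Each half acts on the other as a field of strength about $\alpha$, which is too weak to sustain a small droplet of the invading phase. For larger $\alpha$ this argument fails, and we place the interface at the middle layers instead. The intuition comes from the Kruskal--Katona theorem: moving a small constant fraction of a middle layer costs $\Omega(n/d^{3/2})$ vertices.

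That barrier is smaller than the cost of the interface itself by a factor $d$, so droplet weights must be estimated precisely. We do this without graph containers. We differentiate the droplet partition function in the fugacity, as in the occupancy method of Davies, Jenssen, Perkins and Roberts \cite{DJPR}, and find that the derivative is controlled by an isoperimetric quantity. The initial condition for this integration comes from Kahn's entropy method \cite{Kahn} with side information, an idea that we take from Hadas and Peled \cite{HP}. Finite $\beta$ is handled through the percolation representation of Kronenberg and Spinka \cite{KS}.

Theorem \ref{thm:threshold} has a separate, dynamical proof. The instability of the mean-field fixed point and the small return probabilities on which it relies also appear in the free energy argument of Keevash \cite{Kee}.

\subsection{Structure of the paper}
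Section \ref{sec:prelim} collects notation and tools. Theorem \ref{thm:main} is deduced in Section \ref{sec:main} from three lemmas, whose proofs fill the rest of that section. The central estimate is Lemma \ref{lem:interp}. Theorems \ref{thm:threshold} and \ref{thm:upper} are proved in Sections \ref{sec:threshold} and \ref{sec:upper}. Section \ref{sec:discussion} lists open problems, and Appendix \ref{app} proves an isoperimetric inequality.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and basic facts}
Throughout, $d$ is sufficiently large and $\lam\le\lam_0$. Implicit constants depend only on $\lam_0$, and in Section \ref{sec:threshold} also on $\epsilon$. Logarithms are natural, and $L:=\log(1+\lam)=\Theta(\lam)$. We write $N(v)$ for the neighborhood of $v$, and $V_h$ for the \emph{layer} of vertices with exactly $h$ ones.

Let $R$ be the transition matrix of simple random walk on $Q^d$. Then
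\begin{equation}\label{eq:return}
R^{2j}(v,w)\le R^{2j}(v,v)\le (j/d)^j .
\end{equation}
The first inequality follows from Cauchy--Schwarz and symmetry. For the second, the steps of a closed walk can be paired so that paired steps use the same coordinate, and there are at most $j^j$ pairings.

We write $H$ for entropy, and $H(\rho)$ for the entropy of a Bernoulli$(\rho)$ variable. For all $z>0$,
\begin{equation}\label{eq:gibbs}
H(\rho)+\rho\log z\le\log(1+z).
\end{equation}
Shearer's inequality \cite{CGFS} states that if the sets $X_i\subseteq X$, with weights $c_i\ge0$, cover every element of $X$ with total weight one, then $H(A\mid Y)\le\sum_ic_iH(A\cap X_i\mid Y)$ for every random subset $A\subseteq X$ and random variable $Y$.

Let $f$ be a function of independent Bernoulli variables with parameters at most $\lam$. Let $\delta_z(f)$ be the largest change of $f$ caused by changing variable $z$, and let $\Delta(f):=\sum_z\delta_z(f)^2$. The inequalities of Efron--Stein and McDiarmid \cite{BLM} give
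\begin{equation}\label{eq:conc}
\Var f\le\lam\Delta(f),\qquad \P(|f-\E f|\ge\eta)\le2e^{-2\eta^2/\Delta(f)}.
\end{equation}

Finally, we need a variant of Talagrand's isoperimetric inequality \cite{Tal}, which is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:tal}
For every $\varepsilon\in(0,1]$ there is $\delta>0$ with the following property. Let $\Omega$ be a side of $Q^\ell$, or its $h$th layer with $\ell/3\le h\le2\ell/3$, and let $G\subseteq\Omega$ satisfy $|G|\le\delta|\Omega|$. Color the pairs $(y,y')\in G\times(\Omega\setminus G)$ at distance two red or blue. Let $\red$ be the number of red pairs and $\blue(y)$ the number of blue pairs containing $y$. Then
\[
|G|\le\varepsilon\Big(\frac{\red}{\ell}+\sum_{y\in G}\sqrt{\blue(y)/\ell}\Big).
\]
\end{lemma}

\subsection{Markov chains and mixing times}\label{sec:markov}
The mixing time $\tmix(M)$ is the first time at which $M$ is within total variation distance $1/4$ of stationarity from every initial state. The Glauber dynamics commutes with automorphisms. Hence a symmetrized chain at time $t$ is distributed as the Glauber dynamics at time $t$, moved by an independent random automorphism. In particular, symmetrizing cannot increase the mixing time.

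The \emph{conductance} of a set of states is the probability of leaving it in one step, starting from the stationary distribution conditioned on that set. If a set of stationary measure at most $1/2$ has conductance $\phi$, then $\tmix\ge1/(4\phi)$ \cite[Theorem 7.4]{LP}. We reserve $\Phi(\cdot)$ for conductance under the ordinary Glauber dynamics.

\begin{lemma}\label{lem:trap}
Let $\cW$ be a set of states with $\mu(\cW)>0$, and let $\cT$ be the union of its images under all automorphisms of $Q^d$. If $\mu(\cT)\le1/4$, then every chain $M$ of Definition \ref{def:chains} satisfies $\tmix(M)\ge e^{-d^2}/\Phi(\cW)$.
\end{lemma}

\begin{proof}
A step that leaves $\cT$ leaves one of the at most $2^dd!$ images of $\cW$, so $\Phi(\cT)\le2^dd!\,\Phi(\cW)$. As $\cT$ is invariant, it has conductance $\Phi(\cT)$ for every symmetrized chain.

By symmetry, $\mu(\cS^+)\ge1/2$ and $\mu(\cT\cap\cS^+)\ge\mu(\cT)/2$. So for the restricted chain, $\cT\cap\cS^+$ has measure at most $1/2$ and conductance at most $2\Phi(\cT)$. It remains to note that $8\cdot2^dd!\le e^{d^2}$.
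\end{proof}

\section{Slow mixing caused by interfaces}\label{sec:main}

In this section we prove Theorem \ref{thm:main}. We assume that $\alpha\ge C_0\log^2d/d$ for a large constant $C_0$.

\subsection{Interfaces as bottlenecks}
We define two disjoint regions $X\cup T$ and $X'\cup T'$. In the metastable state, $T$ and $T'$ are occupied, while $X$ and $X'$ are nearly empty. Each vertex $x\in X\cup X'$ receives a size $\kappa_x$. Below, $C_1\ge1$ is a large absolute constant and $c_0>0$ is a small constant.

\smallskip
\noindent\emph{Case A: $\alpha\le d^{-1/2}$.} Let
\[
X:=\{v\in\cE:v_1=0\},\quad T:=\{v\in\cO:v_1=0\},\quad X':=X+e_1,\quad T':=T+e_1 .
\]
Set $\kappa_x:=\alpha$, $\lam':=(1-\alpha)\lam$, $n_0:=n$ and $\Gamma:=c_0\lam\alpha n$.

\smallskip
\noindent\emph{Case B: $\alpha>d^{-1/2}$.} Let $r:=\lfloor d/2\rfloor+1$, $m:=\lfloor\sqrt d\rfloor$ and
\[
X:=\bigcup_{j=0}^mV_{r+2j},\quad T:=\bigcup_{j=1}^mV_{r+2j-1},\quad X':=\bigcup_{j=0}^mV_{r-1-2j},\quad T':=\bigcup_{j=1}^mV_{r-2j}.
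\]
For $x\in V_{r+2j}\cup V_{r-1-2j}$ set $\kappa_x:=C_1(1+\min\{j,m-j\})/d$. Set $\lam':=\lam$, $n_0:=n/\sqrt d$ and $\Gamma:=c_0\lam n/d^{3/2}$.

\smallskip
In both cases $\kappa_x\le1/2$ and, since $\lam\ge\alpha$, we have $\Gamma\ge c_0n/d^2$. Write $\kappa(A):=\sum_{x\in A}\kappa_x$ and
\[
\mu(A,A'):=\mu(\{S:S\cap X=A,\ S\cap X'=A'\}).
\]
We think of $A\subseteq X$ as a droplet of the invading phase, and give it the weight
\[
\omega(A):=\lam^{|A|}\prod_{y\in T}\frac{1+\lam'q^{|N(y)\cap A|}}{1+\lam'} .
\]
The theorem rests on the following three lemmas.

\begin{lemma}\label{lem:compare}
For all $A\subseteq X$ and $A'\subseteq X'$, we have $\mu(A,A')\le\omega(A)\,\mu(\varnothing,A')$.
\end{lemma}

\begin{lemma}\label{lem:empty}
We have $\mu(\varnothing,\varnothing)\le e^{-\Gamma}$.
\end{lemma}

\begin{lemma}\label{lem:droplet}
We have
\[
\sum_{A\subseteq X:\ \kappa(A)\le\Gamma}\omega(A)e^{\kappa(A)/2}\le2e^{n/d^3}.
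\]
\end{lemma}

Lemmas \ref{lem:compare} and \ref{lem:droplet} also hold with the two regions exchanged. In Case A this follows by translation. In Case B, the antipodal map sends $(X',T')$ to the pair $(X,T)$ defined with $r=\lceil d/2\rceil$, and the proofs only use $d/2\le r\le d/2+1$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\cW:=\{S:\kappa(S\cap X)\le\Gamma,\ \kappa(S\cap X')\le\Gamma\}$. The three lemmas give $\mu(\cW)\le4e^{2n/d^3-\Gamma}\le e^{-\Gamma/2}$. So the images of $\cW$ have total measure at most $1/4$.

A Glauber step can leave $\cW$ only if $\kappa(S\cap X)$ or $\kappa(S\cap X')$ exceeds $\Gamma-1$. By Lemmas \ref{lem:compare} and \ref{lem:droplet}, the states of $\cW$ of the first kind have measure at most
\[
\sum_{\Gamma-1<\kappa(A)\le\Gamma}\omega(A)\sum_{\kappa(A')\le\Gamma}\mu(\varnothing,A')\le2e^{n/d^3-(\Gamma-1)/2}\mu(\cW).
\]
The same holds for the second kind. Thus $\Phi(\cW)\le e^{-\Gamma/3}$, and Lemma \ref{lem:trap} gives $\log\tmix(M)\ge\Gamma/4$.
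\end{proof}

\subsection{Reduction to droplets -- proofs of Lemmas \ref{lem:compare} and \ref{lem:empty}}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Write $h_y:=|N(y)\cap A|$. In Case B we have $N(T)\subseteq X$. Fix $S\setminus(X\cup T)$ and sum over $S\cap T$. Up to a factor independent of $A$, the total weight is at most $\lam^{|A|}\prod_{y\in T}(1+\lam q^{h_y})$, with equality for $A=\varnothing$. The claim follows.

In Case A, sum over $S\cap(T\cup T')$. The set $T\cup T'$ induces a perfect matching. The edge between $y\in T$ and $y+e_1$ contributes
\[
1+\lam q^{h_y}+u+\lam q^{h_y+1}u=(1+u)(1+zq^{h_y}),\qquad z:=\lam\frac{1+qu}{1+u},
\]
where $u\in[0,\lam]$ depends only on $y$ and $A'$. Now $z\ge\lam(1-pu)\ge\lam'$, and $(1+zq^h)/(1+z)$ is non-increasing in $z$. The edges between $A$ and $A'$ can only reduce the weight.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:empty}]
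The partition function is at least $(1+\lam)^{n/2}$. So in Case A,
\[
\mu(\varnothing,\varnothing)\le\frac{(1+2\lam+q\lam^2)^{n/4}}{(1+\lam)^{n/2}}=\Big(1-\frac{\lam\alpha}{(1+\lam)^2}\Big)^{n/4}\le e^{-\Gamma}.
\]

In Case B we use a shift in the style of \cite{GK}. Suppose that $S$ avoids $V_{r-1}\cup V_r$, and let $S^\downarrow$ and $S^\uparrow$ be its parts below and above these layers. Let $U_0:=\{v\in V_r:v_1=1\}$. For $U\subseteq U_0$ consider
\[
S^\downarrow\cup(S^\uparrow+e_1)\cup U .
\]
The set $S^\uparrow+e_1$ lies in the layers $h\ge r$, and it contains no vertex of $U_0$ and no neighbor of one. Hence the three sets are disjoint and no edge joins two of them. The map is therefore injective in $(S,U)$ and multiplies the weight by $\lam^{|U|}$. This gives $\mu(\varnothing,\varnothing)\le(1+\lam)^{-|U_0|}$, and $|U_0|=\Omega(n/\sqrt d)$.
\end{proof}

\subsection{The weight of droplets -- proof of Lemma \ref{lem:droplet}}

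Let $F$ be a random set of edges between $X$ and $T$, with law $\P_p$, containing each such edge independently with probability $p$. Let $N_F(A)\subseteq T$ be the neighborhood of $A$ along $F$. Since the events $y\in N_F(A)$ are independent,
\begin{equation}\label{eq:perc}
\omega(A)=\lam^{|A|}\,\E_p\big[e^{-L'|N_F(A)|}\big],\qquad L':=\log(1+\lam').
\end{equation}

\begin{definition}
A \emph{weighting} assigns a number $w_{xy}\in[0,3/d]$ to each edge $xy$ with $x\in X$ and $y\in T$, so that $\sum_yw_{xy}=1$ for all $x\in X$ and $w_y:=\sum_xw_{xy}\in[1/2,2]$ for all $y\in T$. We then put $\kappa_y:=\sum_xw_{xy}\kappa_x$. For $G\subseteq T$ we define
\[
g_x:=\sum_{y\in G}w_{xy},\qquad k_x:=|N(x)\cap(T\setminus G)|,\qquad b_x:=g_x\min\{1,\alpha k_x\},\qquad \partial(G):=\sum_{x\in X}b_x.
\]
\end{definition}

Thus $\partial(G)$ is a boundary size, lying between the edge and the vertex boundary. Note that
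\begin{equation}\label{eq:g}
1-g_x\le3k_x/d,\qquad\sum_{y\in G}w_y=\sum_xg_x,\qquad\sum_{y\in G}\kappa_y=\sum_x\kappa_xg_x .
\end{equation}
The next lemma turns an isoperimetric inequality for $\partial$ into a bound on droplet weights, and the one after it supplies the inequality.

\begin{lemma}\label{lem:interp}
There is a constant $K=K(\lam_0)$ such that the following holds. Let $w$ be a weighting with $(w_y-\kappa_y)L\le L'$ for all $y\in T$. Let $D\ge0$, and suppose that $\partial(G)\ge K\sum_{y\in G}\kappa_y$ for all $G\subseteq T$ with $|G|\le D$. Then
\[
\sum_{A\subseteq X}\lam^{|A|}e^{\kappa(A)/2}\,\E_p\Big[e^{-L'|N_F(A)|}\,\one_{\{|N_F(A)|\le D\}}\Big]\le e^{n/d^3}.
\]
\end{lemma}

\begin{lemma}\label{lem:iso}
In both cases there is a weighting with $(w_y-\kappa_y)L\le L'$ for all $y\in T$ and with the following property. For every $K$ there is $\delta=\delta(K)>0$ such that $\partial(G)\ge K\sum_{y\in G}\kappa_y$ for all $G\subseteq T$ with $|G|\le\delta n_0$.
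\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:droplet}]
Apply Lemma \ref{lem:interp} with $D=\delta n_0$. By \eqref{eq:perc}, it suffices to show that
\begin{equation}\label{eq:rest}
e^{-L'\delta n_0+\Gamma/2}\sum_{\kappa(A)\le\Gamma}\lam^{|A|}\le1 .
\end{equation}
Let $\kappa_{\min}:=\min_{x\in X}\kappa_x$. In both cases $\Gamma\le\Gamma/\kappa_{\min}\le c_0\lam n_0$. Moreover $\kappa_x/\kappa_{\min}$ is a positive integer, and it takes each value at most $2n_0$ times. Hence, for $z\ge1$,
\[
\sum_{\kappa(A)\le\Gamma}\lam^{|A|}\le e^{z\Gamma/\kappa_{\min}}\prod_{x\in X}\big(1+\lam e^{-z\kappa_x/\kappa_{\min}}\big)\le\exp\big((zc_0+4e^{-z})\lam n_0\big).
\]
Since $L'=\Theta(\lam)$, we obtain \eqref{eq:rest} by choosing first $z$ large and then $c_0$ small.
\end{proof}

\subsection{Integrating in the fugacity -- proof of Lemma \ref{lem:interp}}

For a positive vector $t=(t_v)_{v\in X\cup T}$, put $\lam_x:=e^{t_x}-1$ and
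\[
\Xi(t):=\sum_{A\subseteq X}\sum_F\P_p(F)\prod_{x\in A}\lam_x\prod_{y\in N_F(A)}e^{-t_y}\;\one_{\{|N_F(A)|\le D\}}.
\]
In this subsection $\P$ and $\E$ refer to a pair $(A,F)$ drawn with probability proportional to its summand. We write $G:=N_F(A)$, and $g_x,k_x,b_x$ refer to this random set.

All the vectors that we use satisfy $t_x\le3L/2$ for $x\in X$ and $t_y\ge L/8$ for $y\in T$. Choose a constant $c_1=c_1(\lam_0)\in(0,1]$ such that $\gamma:=c_1\alpha$ satisfies
\[
(1+\lam_0)^{3/2}\gamma\le p(1-e^{-L/8}).
\]

\medskip\noindent\textbf{Step 1: derivatives.} We claim that, for $x\in X$ and $y\in T$,
\begin{equation}\label{eq:deriv}
\frac{\partial\log\Xi}{\partial t_y}=-\P(y\in G),\qquad\frac{\partial\log\Xi}{\partial t_x}\le\E e^{-\gamma k_x},\qquad\E\big[k_x\one_{\{x\in A\}}\big]\le\lam_x\E\big[k_xe^{-\gamma k_x}\big].
\end{equation}
The first statement is immediate. For the others, condition on $A\setminus\{x\}$ and on the edges of $F$ not at $x$. Let $k'$ be the number of neighbors of $x$ in $T\setminus N_F(A\setminus\{x\})$. Then $k_x\le k'$, with equality if $x\notin A$.

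Sum over the edges at $x$, and drop the constraint $|G|\le D$ when $x\in A$. This shows that the conditional odds of $x\in A$ are at most
\[
\lam_x(q+pe^{-L/8})^{k'}\le\lam_xz,\qquad z:=e^{-(1+\lam_x)\gamma k'}.
\]
The third statement follows, because $z\le e^{-\gamma k'}$. Next, the weighted AM--GM inequality gives $1+\lam_xz\ge(1+\lam_x)z^{\lam_x/(1+\lam_x)}$. So the conditional probability of $x\in A$ is at most
\[
\frac{\lam_xz}{1+\lam_xz}\le\frac{\lam_x}{1+\lam_x}e^{-\gamma k'}.
\]
As $\partial\log\Xi/\partial t_x=\frac{1+\lam_x}{\lam_x}\P(x\in A)$, the second statement follows too.

We also need two deterministic estimates:
\begin{equation}\label{eq:elem}
\gamma k_xe^{-\gamma k_x}\le2b_x+d^{-10},\qquad e^{-\gamma k_x}\le g_x-\frac{c_1}3b_x+d^{-10}.
\end{equation}
If $g_x\ge1/2$, the first holds because $ue^{-u}\le\min\{1,u\}$. Otherwise $k_x\ge d/6$ by \eqref{eq:g}, so $\gamma k_x=\Omega(\log^2d)$ and the left side is at most $d^{-10}$. The second follows from the first, \eqref{eq:g} and $\gamma d\to\infty$:
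\[
g_x-e^{-\gamma k_x}=g_x(1-e^{-\gamma k_x})-(1-g_x)e^{-\gamma k_x}\ge\frac{c_1}2b_x-\frac3{\gamma d}\big(2b_x+d^{-10}\big).
\]

\medskip\noindent\textbf{Step 2: an entropy bound.} For $s\in[L/4,L/2]$, let $\varphi(s)$ be the value of $\log\Xi$ at $t_x=s$, $t_y=sw_y$. We claim that
\begin{equation}\label{eq:apriori}
\varphi(s)\le2nd^{-4}+O\Big(\frac{\log d}{pd}\Big)\,\E\,\partial(G).
\end{equation}
Write $\lam_s:=e^s-1\le\lam$, $a_x:=\one_{\{x\in A\}}$ and $\sigma_y:=\one_{\{y\in G\}}$. The entropy of $(A,F)$ is at most $H(A)+H(F)$, and $H(F)+\E\log\P_p(F)\le0$. Hence
\[
\varphi(s)\le H(A)+\E|A|\log\lam_s-s\sum_yw_y\P(y\in G).
\]

Fix $J\subseteq T$ and let $Y:=G\cap J$, so that $H(A)\le|J|+H(A\mid Y)$. The sets $X_{y,u}:=\{x:w_{xy}>u\}$, for $y\in T$ and $u\in[0,3/d]$, cover every $x\in X$ with total measure one. By Shearer's inequality and subadditivity,
\[
H(A\mid Y)\le\sum_y\int_0^{3/d}H(A\cap X_{y,u}\mid Y)\,du\le\frac3d\sum_yH(\sigma_y\mid Y)+\sum_{x,y}w_{xy}H(a_x\mid\sigma_y).
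\]
Apply \eqref{eq:gibbs} with $z=\lam_s$ on the event $\sigma_y=1$, and with $z=\lam_sd^{-10}$ on the event $\sigma_y=0$. This gives
\[
H(a_x\mid\sigma_y)+\E a_x\log\lam_s\le s\,\P(y\in G)+\lam_0d^{-10}+10\log d\cdot\P(x\in A,\ y\notin G).
\]
When we multiply by $w_{xy}$ and sum, the terms $s\,\P(y\in G)$ cancel. We are left with
\begin{equation}\label{eq:ent}
\varphi(s)\le|J|+\frac3d\sum_yH(\sigma_y\mid Y)+\lam_0nd^{-10}+\frac{30\log d}d\sum_x\E[k_xa_x].
\end{equation}
By \eqref{eq:deriv} and \eqref{eq:elem}, the last sum is at most $(c_1p)^{-1}(2\E\,\partial(G)+nd^{-10})$. Note that $pd\ge\alpha d/\lam_0\ge\log d$.

To bound $H(\sigma_y\mid Y)$, we predict $\sigma_y$ from $Y$. Consider the Markov kernel
\[
\Pi(y,y'):=\frac1{w_y}\sum_xw_{xy}w_{xy'}
\]
on $T$. It is reversible with respect to $(w_y)$. By \eqref{eq:g} and $\alpha\ge3/d$,
\[
\sum_{y,y'}w_y\Pi(y,y')\one_{\{\sigma_y\ne\sigma_{y'}\}}=2\sum_xg_x(1-g_x)\le2\partial(G).
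\]
By stationarity and the triangle inequality, the same sum for $\Pi^5$ is at most $10\partial(G)$. Also $\Pi\le18R^2$ entrywise, so all entries of $\Pi^5$ are $O(d^{-5})$ by \eqref{eq:return}.

Now let $J$ contain each vertex of $T$ independently with probability $d^{-4}$. By the Chernoff bound, for each $y$ we have $\Pi^5(y,J)\ge d^{-4}/2$ except with probability $e^{-\Omega(d)}$. When this holds, pick $y'\in J$ with probability proportional to $\Pi^5(y,y')$ and guess that $\sigma_y=\sigma_{y'}$. Otherwise guess arbitrarily. Let $\pi_y$ be the probability of error given $J$. Averaging over $J$ and using $w_y\ge1/2$,
\[
\E_J\sum_y\pi_y\le ne^{-\Omega(d)}+2\sum_{y,y'}\Pi^5(y,y')\P(\sigma_y\ne\sigma_{y'})\le ne^{-\Omega(d)}+40\,\E\,\partial(G).
\]
Fano's inequality and \eqref{eq:gibbs} give $H(\sigma_y\mid Y)\le H(\pi_y)\le d^{-10}+10\pi_y\log d$. Averaging \eqref{eq:ent} over $J$ now yields \eqref{eq:apriori}.

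\medskip\noindent\textbf{Step 3: the initial condition.} By \eqref{eq:g}, \eqref{eq:deriv} and \eqref{eq:elem},
\[
\varphi'(s)\le\E\sum_x\big(e^{-\gamma k_x}-g_x\big)\le-\frac{c_1}3\E\,\partial(G)+nd^{-10}.
\]
Combining this with \eqref{eq:apriori}, we get
\[
\varphi'(s)\le-\rho\,\big(\varphi(s)-3nd^{-4}\big)\qquad\text{for some }\rho=\Theta(pd/\log d).
\]
Trivially $\varphi(L/4)\le|X|L/4\le\lam_0n$. Moreover $\rho L/4=\Omega(\alpha d/\log d)$, which is at least $5\log d$ if $C_0$ is large. By Gr\"onwall's inequality,
\[
\varphi(L/2)\le3nd^{-4}+\lam_0nd^{-5}\le4nd^{-4}.
\]

\medskip\noindent\textbf{Step 4: tilting.} Starting from $t_x=L/2$, $t_y=w_yL/2$, move linearly in unit time to
\[
t_x=(1+\kappa_x)L,\qquad t_y=(w_y-\kappa_y)L .
\]
Since $\kappa_x\le1/2$ and $\kappa_y\le w_y/2$, the vector $t$ stays in the permitted range. By \eqref{eq:g}, \eqref{eq:deriv} and \eqref{eq:elem}, the derivative of $\log\Xi$ along this segment is at most
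\[
\frac L2\,\E\Big[\sum_x(1+2\kappa_x)e^{-\gamma k_x}-\sum_{y\in G}(w_y-2\kappa_y)\Big]\le\frac L2\,\E\Big[4\sum_{y\in G}\kappa_y-\frac{c_1}3\partial(G)+2nd^{-10}\Big].
\]
Take $K:=12/c_1$. As $|G|\le D$ always, the right side is at most $Lnd^{-10}$. So $\log\Xi\le n/d^3$ at the endpoint. There we have $t_y\le L'$ and
\[
\lam_x=(1+\lam)^{1+\kappa_x}-1\ge(1+\kappa_x)\lam\ge e^{\kappa_x/2}\lam .
\]
Hence $\Xi$ is at least the sum in the lemma. \qed

\subsection{The boundary of small sets -- proof of Lemma \ref{lem:iso}}

We first describe a coloring that serves in both cases, for any weighting. Let $\bar\alpha:=\min\{\alpha,d^{-1/2}\}$. Given $G\subseteq T$, call $x\in X$ \emph{light} if $k_x<1/\bar\alpha$ and \emph{heavy} otherwise. A heavy vertex has $b_x=g_x$. A light vertex has $g_x\ge1/2$ by \eqref{eq:g}, and so $k_x\le2b_x/\bar\alpha$.

Let $\Omega$ be $T$ in Case A and a layer of $T$ in Case B. Let $\partial_\Omega$ be the sum of $b_x$ over the vertices $x\in X$ with a neighbor in $\Omega$. Two vertices $y\in G\cap\Omega$ and $y'\in\Omega\setminus G$ at distance two have exactly two common neighbors, both in $X$. Color the pair blue if both are heavy, and red otherwise. A light vertex $x$ is a common neighbor of at most $dk_x$ pairs, so
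\begin{equation}\label{eq:red}
\red\le2d\,\partial_\Omega/\bar\alpha .
\end{equation}
A blue pair is determined by $y$ and its two heavy common neighbors.

\medskip\noindent\textbf{Case A.} Take $w_{xy}:=1/(d-1)$. Then $w_y=1$ and $\kappa_y=\alpha$, and $L'\ge(1-\alpha)L$ by concavity. If $y$ has $s_y$ heavy neighbors, then $\blue(y)\le s_y^2$. Also
\[
\sum_{y\in G}s_y=(d-1)\sum_{x\text{ heavy}}g_x\le(d-1)\partial(G).
\]
Since $T$ is a side of a copy of $Q^{d-1}$, Lemma \ref{lem:tal} and \eqref{eq:red} show that for $|G|\le\delta n$, with $\delta=\delta(\varepsilon)$,
\[
|G|\le\varepsilon\big(3/\alpha+\sqrt d\big)\partial(G)\le4\varepsilon\,\partial(G)/\alpha .
\]
It suffices to take $\varepsilon\le1/(4K)$.

\medskip\noindent\textbf{Case B.} Let $\phi_j:=\pi j/(2m)$. A vertex $x\in V_{r+2j}$ spreads the weight $\cos^2\phi_j$ evenly over its edges to the layer above, and the weight $\sin^2\phi_j$ evenly over its edges to the layer below. For $j=0$ and $j=m$, no weight is sent outside $T$.

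Let $y\in V_h$ with $h=r+2j-1$, and put $i:=\min\{j,m+1-j\}$. The $h$ lower edges and $d-h$ upper edges of $y$ have weights
\[
w^-=\frac{\cos^2\phi_{j-1}}{d-h+1}\qquad\text{and}\qquad w^+=\frac{\sin^2\phi_j}{h+1},
\]
respectively. These are at most $3/d$, and $w_y=hw^-+(d-h)w^+=1+O(d^{-1/2})$. So $w$ is a weighting.

We have $\sin\phi_j=\Theta(j/m)$ and $\cos\phi_{j-1}=\Theta((m+1-j)/m)$, and therefore
\begin{equation}\label{eq:ww}
\sqrt{dw^+w^-}=\Theta(i/d).
\end{equation}
Since $d/2\le h\le d/2+2j$, we also have
\begin{align*}
w_y&\le\cos^2\phi_{j-1}\big(1+O(j/d)\big)+\sin^2\phi_j\\
&=1+\sin(\phi_j+\phi_{j-1})\sin\frac{\pi}{2m}+O\Big(\frac jd\cos^2\phi_{j-1}\Big)=1+O(i/d),
\end{align*}
with absolute implicit constants. Every neighbor $x$ of $y$ has $C_1i/d\le\kappa_x\le2C_1i/d$. Hence $C_1i/(2d)\le\kappa_y\le4C_1i/d$. For large $C_1$ this gives $w_y-\kappa_y\le1$, as required.

Now take $\Omega=V_h$, which has size $\Theta(n_0)$. Suppose that $y$ has $s_y^+$ heavy upper neighbors and $s_y^-$ heavy lower neighbors. A pair in $\Omega$ has one common neighbor above and one below, so $\blue(y)\le s_y^+s_y^-$. Thus
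\[
2\sqrt{w^+w^-}\sum_{y\in G\cap\Omega}\sqrt{\blue(y)}\le\sum_{y\in G\cap\Omega}\big(w^+s_y^++w^-s_y^-\big)\le\partial_\Omega .
\]
If $|G|\le\delta n_0$ with $\delta=\delta(\varepsilon)$, then Lemma \ref{lem:tal}, \eqref{eq:red}, \eqref{eq:ww} and $i\le\sqrt d$ give
\[
|G\cap\Omega|\le\varepsilon\Big(2\sqrt d+\frac1{2\sqrt{dw^+w^-}}\Big)\partial_\Omega=O\Big(\frac{\varepsilon d}i\Big)\partial_\Omega .
\]
That is, $\sum_{y\in G\cap\Omega}\kappa_y=O(\varepsilon)\,\partial_\Omega$. Each $x\in X$ has neighbors in at most two layers of $T$. Summing over the layers and taking $\varepsilon$ small finishes the proof. \qed

\section{Slow mixing down to the uniqueness threshold}\label{sec:threshold}

In this section we prove Theorem \ref{thm:threshold}. Write $\Lambda:=\alpha d$, so that $(1+\epsilon)\Lambda_*(\lam)\le\Lambda\le\log^3d$. Let $k$ be the largest even integer with $k+3\le d/(2\Lambda^2)$.

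\subsection{Sign patterns as bottlenecks}
The \emph{alternating chain} $S_0,S_1,\dots$ resamples one whole side at a time. Each $S_j$ is a subset of one side, and $S_{j+1}$ contains each vertex $v$ of the other side independently with probability $\psi(|N(v)\cap S_j|)$, where
\[
\psi(h):=\frac{\lam q^h}{1+\lam q^h}\le\lam .
\]
For $v$ on the side opposite to $S_j$, define the predicted field
\[
\theta^j_v(S):=p\,\E\big[\,|N(v)\cap S_j|\;\big|\;S_0=S\,\big].
\]
Finally, let $f(\theta):=\Lambda/(e^\theta+\lam)$. On $[0,\infty)$ this function is decreasing, bounded by $\Lambda$ and $\Lambda$-Lipschitz. Let $\theta_*$ be its fixed point.

The following lemmas show that the predicted field is very insensitive to single vertices, that it evolves according to $f$, and that $\theta_*$ is unstable.

\begin{lemma}\label{lem:lip}
For all $j$ and $v$, we have $\Delta(\theta_v^j)\le p^2d(j+1)\big(\Lambda^2(j+1)/d\big)^j$. In particular, $\Delta(\theta^j_v)\le d^22^{-j}$ for $j\le k+2$.
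\end{lemma}

\begin{lemma}\label{lem:rec}
Let $S_0$ contain the vertices of one side independently, each with probability at most $\lam$, and let $\bar\theta^j_v:=\E\,\theta^j_v(S_0)$. Then, uniformly in $w$ and $0\le j\le k+1$,
\[
\bar\theta^{j+1}_w=\frac1d\sum_{v\in N(w)}f(\bar\theta^j_v)+O(d^{-1/5}).
\]
\end{lemma}

\begin{lemma}\label{lem:unstable}
There are constants $\zeta,\eta>0$, depending only on $\epsilon$ and $\lam_0$, such that $\zeta\le\theta_*$ and
\[
f(\theta_*-\zeta)\ge\theta_*+\zeta+4\eta,\qquad f(\theta_*+\zeta)\le\theta_*-\zeta-4\eta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
For $0\le r\le7$, let $\chi=\chi_r$ be the function $\chi(v):=(-1)^{v_{r+1}+\dots+v_d}$. Say that a non-negative function $\theta$ on one side \emph{has margin $u$} if $\chi(v)(\theta_v-\theta_*)\ge\zeta+u$ for all $v$ on that side. All but at most seven neighbors of any vertex have the opposite value of $\chi$. By Lemma \ref{lem:unstable}, this gives the following.
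\begin{itemize}
\item[($*$)] If $\theta$ has margin $0$, then any non-negative function of the form $Rf(\theta)+O(d^{-1/5})$ on the other side has margin $3\eta$.
\end{itemize}
Define
\[
\cW_r:=\{S:\ \theta^k(S\cap\cE)\text{ has margin }0\text{ with respect to }\chi_r\}.
\]

\emph{The set $\cW_r$ has positive measure.} Let $S_0$ contain each $z\in\cE$ independently with probability $f(\theta_*+\chi(z)\zeta)/(pd)$, which is at most $\lam/(1+\lam)$. By ($*$), $\bar\theta^0$ has margin $3\eta$. By Lemma \ref{lem:rec} and induction, so does $\bar\theta^k$. By Lemma \ref{lem:lip} and \eqref{eq:conc}, some outcome of $S_0$ lies in $\cW_r$. Every subset of $\cE$ has positive measure.

\emph{The set $\cW_r$ has small conductance.} Fix $S_0\subseteq\cE$ in $\cW_r$. Apply Lemma \ref{lem:rec} to the chain started from the random set $S_1$, for which $\bar\theta^j=\theta^{j+1}(S_0)$. Two applications of ($*$) show that $\theta^{k+2}(S_0)$ has margin $3\eta$.

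The sequence $\theta_v^{k+2}(S_0),\theta_v^{k+1}(S_1),\theta_v^k(S_2)$ is a martingale. By Lemma \ref{lem:lip} and \eqref{eq:conc}, both of its increments are at most $\eta$ in absolute value for all $v$, except with probability
\[
\xi:=4n\exp(-2\eta^22^k/d^2).
\]
So $S_2\in\cW_r$ with probability at least $1-\xi$.

Now let $S\sim\mu$ and $S_0:=S\cap\cE$. Membership in $\cW_r$ depends only on $S\cap\cE$, and conditioning on less increases the expected conditional variance. Hence
\begin{align*}
\mu(\cW_r)\Phi(\cW_r)&=\frac1n\sum_{v\in\cE}\E\Var\big(\one_{\cW_r}\mid S\setminus\{v\}\big)\le\E\Var\big(\one_{\cW_r}\mid S\cap\cO\big)\\
&=\P(S_0\in\cW_r,\ S_2\notin\cW_r)\le\xi\,\mu(\cW_r).
\end{align*}

\emph{Some $\cW_r$ has a small orbit.} Let $\cT_r$ be the union of the images of $\cW_r$. If $S\in\cT_r$, then for one of the two sides $\mathcal D$, the sign of $\theta^k(S\cap\mathcal D)-\theta_*$ is a parity function of $d-r$ coordinates, or its negative. Two parity functions agree up to sign on a side of $Q^d$ only if their coordinate sets are equal or complementary. So each side accounts for at most one value of $r$, and $S$ lies in at most two of $\cT_0,\dots,\cT_7$. One of these sets therefore has measure at most $1/4$.

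Lemma \ref{lem:trap} now gives $\log\tmix(M)\ge2\eta^22^k/d^2-2d^2$. Since $2^k\ge n^{1/(2\Lambda^2)}/32$ and $\Lambda\le\log^3d$, this is at least $n^{1/(3\Lambda^2)}$.
\end{proof}

\subsection{The predicted field -- proofs of Lemmas \ref{lem:lip}, \ref{lem:rec} and \ref{lem:unstable}}

\begin{proof}[Proof of Lemma \ref{lem:lip}]
We have $0\le\psi(h)-\psi(h+1)\le\alpha$. So changing one vertex $z$ of $S_0$ changes the law of $S_1$ only at the neighbors of $z$, by at most $\alpha$ at each. Since $\theta^{j+1}_v(S_0)=\E[\theta^j_v(S_1)\mid S_0]$, it follows that
\[
\delta_z(\theta_v^{j+1})\le\alpha\sum_{u\in N(z)}\delta_u(\theta_v^j).
\]
Starting from $\delta_z(\theta_v^0)=pdR(v,z)$, induction gives $\delta_z(\theta_v^j)\le pd\Lambda^jR^{j+1}(v,z)$. Therefore $\Delta(\theta_v^j)\le p^2d^2\Lambda^{2j}R^{2j+2}(v,v)$, and we apply \eqref{eq:return}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rec}]
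Let $h:=|N(v)\cap S_j|$. It suffices to show that $pd\,\E\psi(h)=f(\bar\theta_v^j)+O(d^{-1/5})$.

Condition on $S_{j-1}$, or on nothing if $j=0$, and write $\E'$ for the conditional expectation. Then $h$ is a sum of $d$ independent Bernoulli variables with parameters $\rho_z\le\lam$. Put $\vartheta:=p\sum_z\rho_z\le\Lambda$. Since $\lam p=\alpha$, one of $\lam$ and $p$ is at most $\sqrt\alpha$.

If $\lam\le\sqrt\alpha$, then
\[
pd\,\E'\psi(h)=\Lambda\Big(\prod_z(1-p\rho_z)+O(\lam)\Big)=\Lambda\big(e^{-\vartheta}+O(\lam+d\alpha^2)\big)=f(\vartheta)+O(d^{-1/5}).
\]
If $p\le\sqrt\alpha$, then $\beta=p+O(p^2)$ and $pd\,\psi(h)=f(\beta h)$. The conditional variance of $ph$ is at most $p\Lambda$, so $\E'|\beta h-\vartheta|=O(p\Lambda+\sqrt{p\Lambda})$. Again $pd\,\E'\psi(h)=f(\vartheta)+O(d^{-1/5})$.

If $j=0$, then $\vartheta=\bar\theta_v^0$ and we are done. Otherwise $\vartheta$ is the last term of the martingale
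\[
\bar\theta_v^j,\ \theta_v^j(S_0),\ \theta_v^{j-1}(S_1),\ \dots,\ \theta_v^1(S_{j-1}).
\]
By \eqref{eq:conc}, Lemma \ref{lem:lip} and the choice of $k$,
\[
\Var\vartheta\le\lam\sum_{i=1}^j\Delta(\theta_v^i)\le\frac{\Lambda^3}d\sum_{i\ge1}(i+1)^22^{1-i}=O(\Lambda^3/d).
\]
Hence $\E f(\vartheta)=f(\bar\theta_v^j)+O(\Lambda^{5/2}d^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unstable}]
We have $\Lambda=\theta_*(e^{\theta_*}+\lam)$ and $|f'(\theta_*)|=\theta_*/(1+\lam e^{-\theta_*})$. Both are strictly increasing in $\theta_*$, and the second equals $1$ exactly when $\Lambda=\Lambda_*(\lam)$. In particular $\theta_*\ge1$.

By compactness of $[0,\lam_0]$, we have $|f'(\theta_*)|\ge e^{2\zeta}$ for some $\zeta=\zeta(\epsilon,\lam_0)\in(0,1]$. The function $\log|f'|$ is $1$-Lipschitz, so $|f'|\ge e^\zeta$ on $[\theta_*-\zeta,\theta_*+\zeta]$. We may take $\eta:=\zeta(e^\zeta-1)/4$.
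\end{proof}

\section{An upper bound on the mixing time}\label{sec:upper}

In this section we prove Theorem \ref{thm:upper}. The argument is a recursive version of the cutwidth bound of \cite{BKMP}, in which we average over the configuration across the cut. By Section \ref{sec:markov}, it suffices to treat the ordinary Glauber dynamics.

\begin{lemma}\label{lem:gap}
For the model on $Q^j$ with vertex-dependent fugacities in $[0,\lam]$, every function $f$ satisfies
\[
\Var f\le2^je^{\lam\alpha(2^j-1)}\sum_v\E\Var(f\mid S\setminus\{v\}).
\]
\end{lemma}

\begin{proof}
The case $j=0$ is trivial. For $j\ge1$, split $Q^j$ into half-cubes $B_0$ and $B_1$, and let $\mu_0$ be the model on $B_0$ alone. Consider the chain on subsets of $B_0$ that resamples $B_1$ and then $B_0$.

Given $S\cap B_1=U$, a set $A\subseteq B_0$ has probability at least $\mu_0(A)q^{e(A,U)}$, where $e(A,U)$ counts the edges between $A$ and $U$. From any starting state, $U$ is stochastically dominated by the product measure of density $\lam/(1+\lam)$. So the chain moves to $A$ with probability at least
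\[
\mu_0(A)\Big(1-\frac{p\lam}{1+\lam}\Big)^{|A|}\ge\mu_0(A)e^{-\alpha|A|}.
\]
By Jensen's inequality, these lower bounds sum to at least $\varepsilon:=\exp(-\lam\alpha2^{j-1})$. Hence the non-trivial eigenvalues of the chain are at most $1-\varepsilon$.

Let $\Pi_i$ be the conditional expectation given $S\cap B_i$, acting on functions of mean zero. We have shown that $\|\Pi_0\Pi_1\|^2=\|\Pi_0\Pi_1\Pi_0\|\le1-\varepsilon$. For orthogonal projections, $\|\Pi_0+\Pi_1\|\le1+\|\Pi_0\Pi_1\|$, which is at most $2-\varepsilon/2$. Thus
\[
\Var f\le\frac2\varepsilon\big(\E\Var(f\mid S\cap B_0)+\E\Var(f\mid S\cap B_1)\big).
\]
Conditioning on one half only lowers the fugacities in the other, so the induction hypothesis applies to both terms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:gap}, the relaxation time is at most $n^2e^{\lam\alpha n}$. The spectrum of the Glauber dynamics is non-negative, and
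\[
\mu(\cE)=\mu(\cO)\ge\lam^{n/2}(1+\lam)^{-n}\ge e^{-O(n\log d)}.
\]
So after $n^4e^{\lam\alpha n}$ steps, the chains started at $\cE$ and at $\cO$ are within distance $1/(8n)$ of $\mu$.

The dynamics is monotone for the order that increases $S\cap\cE$ and decreases $S\cap\cO$, and the extreme states are $\cE$ and $\cO$. Under the monotone coupling, the two extreme chains then differ at any given vertex with probability at most $1/(4n)$. So all starting states have coalesced with probability at least $3/4$.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

We have seen that on the hypercube the even--odd bottleneck is not the only obstruction to rapid mixing. Our bounds determine the order of $\log\tmix$ only for $C_0\log^2d/d\le\alpha\le d^{-1/2}$. For constant $\lam$ they leave open whether flips reduce its order.

\begin{question}
For the hard-core model on $Q^d$ with $\lam=1$, does the Glauber dynamics with flips satisfy $\log\tmix=\Theta(n/d^{3/2})$?
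\end{question}

Near the threshold, Theorem \ref{thm:threshold} is limited by the number of steps for which we can follow the alternating chain. We expect Theorem \ref{thm:upper} to give the right order there.

\begin{question}
Does the bound $\log\tmix=\Omega(\lam\alpha n)$ of Theorem \ref{thm:main} extend to all $\alpha\le d^{-1/2}$ with $\alpha d\ge(1+\epsilon)\Lambda_*(\lam)$?
\end{question}

Finally, all our lower bounds concern worst-case initial states. They do not rule out fast convergence from a ground state, and they leave open whether the metastable states are found from a neutral start.

\begin{question}
For constant $\lam$, does the Glauber dynamics for the hard-core model on $Q^d$, started from the empty set, approach $\mu$ in polynomial time?
\end{question}

\begin{thebibliography}{99}
\small
\bibitem{BL} D. Bakry and M. Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 1996.
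\bibitem{BKMP} N. Berger, C. Kenyon, E. Mossel, and Y. Peres. Glauber dynamics on trees and hyperbolic graphs. \emph{Probab. Theory Related Fields} 131, 2005.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CFYZ} X. Chen, W. Feng, Y. Yin, and X. Zhang. Optimal mixing for two-state anti-ferromagnetic spin systems. \emph{FOCS}, 2022.
\bibitem{CCZ} Z. Chen, Z. Chen, and X. Zhang. Discrete isoperimetric inequalities via curvature. arXiv:2609.24687.
\bibitem{CGGPSV} Z. Chen, A. Galanis, L. A. Goldberg, W. Perkins, J. Stewart, and E. Vigoda. Fast algorithms at low temperatures via Markov chains. \emph{Random Structures Algorithms} 58, 2021.
\bibitem{CGFS} F. Chung, R. Graham, P. Frankl, and J. Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A} 43, 1986.
\bibitem{DJPR} E. Davies, M. Jenssen, W. Perkins, and B. Roberts. Independent sets, matchings, and occupancy fractions. \emph{J. Lond. Math. Soc.} 96, 2017.
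\bibitem{DS} P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.} 6, 1996.
\bibitem{EKLM} R. Eldan, G. Kindler, N. Lifshitz, and D. Minzer. Isoperimetric inequalities made simpler. arXiv:2204.06686.
\bibitem{GS} A. Galanis and D. \v{S}tefankovi\v{c}. Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416.
\bibitem{GK} D. Galvin and J. Kahn. On phase transition in the hard-core model on $\mathbb Z^d$. \emph{Combin. Probab. Comput.} 13, 2004.
\bibitem{GT} D. Galvin and P. Tetali. Slow mixing of Glauber dynamics for the hard-core model on regular bipartite graphs. \emph{Random Structures Algorithms} 28, 2006.
\bibitem{GKSW} A. Geisler, M. Kang, M. Sarantis, and R. Wdowinski. Sampling from the antiferromagnetic Ising model on bipartite, regular expander graphs. arXiv:2603.02101.
\bibitem{HP} D. Hadas and R. Peled. On the critical fugacity of the hard-core model on regular bipartite graphs. arXiv:2603.27144.
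\bibitem{HPR} T. Helmuth, W. Perkins, and G. Regts. Algorithmic Pirogov--Sinai theory. \emph{Probab. Theory Related Fields} 176, 2020.
\bibitem{HNT} F. den Hollander, F. R. Nardi, and S. Taati. Metastability of hard-core dynamics on bipartite graphs. arXiv:1710.10232.
\bibitem{JKP} M. Jenssen, P. Keevash, and W. Perkins. Algorithms for \#BIS-hard problems on expander graphs. \emph{SIAM J. Comput.} 49, 2020.
\bibitem{JMP} M. Jenssen, A. Malekshahian, and J. Park. A refined graph container lemma and applications to the hard-core model on bipartite expanders. Preprint, 2024.
\bibitem{Kahn} J. Kahn. An entropy approach to the hard-core model on bipartite graphs. \emph{Combin. Probab. Comput.} 10, 2001.
\bibitem{KP} J. Kahn and J. Park. An isoperimetric inequality for the Hamming cube and some consequences. arXiv:1909.04274.
\bibitem{Kee} P. Keevash. The critical activity of the lattice hard-core model. arXiv:2612.37337.
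\bibitem{KOT} N. Kocurek, S. Oveis Gharan, and D. Tjowasi. Sampling from the hardcore model on random regular bipartite graphs above the uniqueness threshold. arXiv:2604.21847.
\bibitem{KS} G. Kronenberg and Y. Spinka. Independent sets in random subgraphs of the hypercube. Preprint, 2022.
\bibitem{LY} T.-Y. Lee and H.-T. Yau. Logarithmic Sobolev inequality for some models of random walks. \emph{Ann. Probab.} 26, 1998.
\bibitem{LP} D. A. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}, second edition. AMS, 2017.
\bibitem{NP} I. Narang and W. Perkins. The hard-core model on bipartite spectral expanders: counting and sampling at all fugacities. arXiv:2608.03848.
\bibitem{Tal} M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. \emph{Geom. Funct. Anal.} 3, 1993.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:tal}}\label{app}

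We follow the semigroup method of Bakry and Ledoux \cite{BL}. Related colored, mixed and curvature-based forms of Talagrand's inequality appear in \cite{EKLM,KP,CCZ}.

For $i<j$, let $\tau_{ij}:\Omega\to\Omega$ flip the coordinates $i$ and $j$ if $\Omega$ is a side, and swap them if $\Omega$ is a layer. Two vertices of $\Omega$ at distance two are exchanged by exactly one of these involutions. Define
\[
\mathcal Lf:=\frac1\ell\sum_{i<j}(f\circ\tau_{ij}-f),\qquad\mathcal D(f):=\frac1\ell\sum_{i<j}(f\circ\tau_{ij}-f)^2=\mathcal L(f^2)-2f\mathcal Lf,
\]
and $P_t:=e^{t\mathcal L}$. Expectations are with respect to the uniform measure on $\Omega$.

The logarithmic Sobolev inequality $\operatorname{Ent}(f^2)\le C\,\E\mathcal D(f)$ holds with an absolute constant $C$. For layers with $\ell/3\le h\le2\ell/3$, this is the theorem of Lee and Yau \cite{LY}. For a side, deleting coordinate $j$ identifies $\Omega$ with $Q^{\ell-1}$ and turns the maps involving $j$ into single-coordinate flips. We apply the inequality for the cube and average over $j$.

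Consequently \cite[Theorem 3.5]{DS}, there is an absolute $c>0$ with $\|P_tf\|_2\le\|f\|_{1+e^{-ct}}$ for all $t\ge0$. Take $f:=\one_G$ and $s:=\varepsilon^2/4$. If $\delta=\delta(\varepsilon)$ is small enough, then
\begin{equation}\label{eq:hyper}
\E[fP_sf]=\|P_{s/2}f\|_2^2\le(\E f)^{2/(1+e^{-cs/2})}\le\tfrac12\E f .
\end{equation}

The family $(\tau_{ij})$ is closed under conjugation, so each $\tau_{ij}$ commutes with $P_t$. By Jensen's inequality, $\mathcal D(P_tg)\le P_t\mathcal D(g)$ for every $g$. Therefore, for $u>0$,
\begin{equation}\label{eq:grad}
\tfrac14\ge P_u(f^2)-(P_uf)^2=\int_0^uP_t\mathcal D(P_{u-t}f)\,dt\ge u\,\mathcal D(P_uf).
\end{equation}

By \eqref{eq:hyper},
\[
\frac{|G|}2\le\sum_{y\in G}(f-P_sf)(y)=\frac1\ell\int_0^s\sum_{(y,y')}\big(P_uf(y)-P_uf(y')\big)\,du .
\]
The last sum runs over the colored pairs, since the pairs inside $G$ cancel. A red pair contributes at most $1$. By Cauchy--Schwarz and \eqref{eq:grad}, the blue pairs at $y$ contribute at most $\sqrt{\blue(y)\,\ell/(4u)}$ in total. Integrating over $u$ gives
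\[
\frac{|G|}2\le s\,\frac{\red}\ell+\sqrt s\sum_{y\in G}\sqrt{\blue(y)/\ell},
\]
which implies the lemma. \qed

\end{document}
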